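# How Far Is Delayed Imitation from the Best Delayed Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with delayed observations can be trained by imitating an undelayed expert, as in the DIDA algorithm of Liotet et al. (2022). Existing guarantees compare the imitator with the expert, and so mix the loss due to the delay with the loss due to the method. We compare it with the best delayed policy of the same finite MDP and find the exact worst-case ratios. For an entropy-regularized expert at temperature $\tau$, DIDA's loss in regularized return is at most $1+G/\tau$ times the unavoidable loss, where $G$ is a span parameter bounded independently of the delay $\Delta$. For a deterministic expert that the best delayed policy follows with probability $\rho$, DIDA achieves $\rho^{\Delta+1}$, whereas behavior cloning achieves $\rho^2$. We also give the exact ratios for arbitrary experts in every Rényi divergence of order in $(0,1]$. Finally, we present an algorithm that achieves $\rho^{1+\varepsilon}$ in time polynomial in the delay.

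## 1 Introduction

An agent whose observations arrive $\Delta$ steps late must act on a state it has not seen. Appending its last $\Delta$ actions to the last observed state restores the Markov property. However, the state space then grows exponentially, and planning is NP-hard (Walsh et al., 2009).

Liotet et al. (2022) avoid planning with DIDA, which trains an undelayed expert and imitates it using DAgger (Ross et al., 2011). They bound the return lost with respect to the expert, and construct an MDP on which every delayed policy loses about as much. This leaves a question about every other task: *when DIDA falls short of the expert, how much is due to the delay, and how much to the imitation?*

We answer it for three criteria. The table gives the worst-case ratio between the error of an imitator and the smallest error of any delayed policy. The entries for DIDA and behavior cloning are exact.

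| Error | Expert | DIDA | Behavior cloning | Algorithm 1 |
|---|---|---|---|---|
| Loss in regularized return | soft-optimal | $1+G/\tau$ | – | – |
| Rényi divergence, $0<\alpha\le1$ | arbitrary | $\max(\Delta,1/\alpha)$ | $1/\alpha$ | – |
| $-\log$ probability of agreement | deterministic | $\Delta+1$ | $2$ | $\le1+\varepsilon$ |

Section 3 defines the criteria and Section 4 reviews the literature. The imitators are described in Section 5 and analyzed in Section 6. All proofs are in the appendices.

## 2 Preliminaries

**Reinforcement Learning.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, with $n=|\mathcal S|\ge2$, a kernel $p(s'|s,a)$, a reward $r(s,a)$ and a known initial state $s_0$. We write $pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$, and likewise for other kernels. For a discount $\gamma\in(0,1)$ and a temperature $\tau>0$, the regularized value of a policy is
$$V^\pi=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\tau\log\pi(a_t|\cdot)\big].$$
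This is the objective of SAC (Haarnoja et al., 2018), which provides the experts in the control experiments of Liotet et al. Its maximizer, the *soft-optimal* policy, is characterized by
$$\pi_E(a|s)=e^{(Q^E(s,a)-V^E(s))/\tau},\qquad Q^E=r+\gamma pV^E. \tag{1}$$

**Divergences.** For $0<\alpha<1$, the Rényi divergence is $D_\alpha(P\|R)=\frac1{\alpha-1}\log\sum P^\alpha R^{1-\alpha}$, and $D_1=\mathrm{KL}$. For $\alpha<1$ (van Erven and Harremoës, 2014),
$$(1-\alpha)D_\alpha(P\|R)=\min_\nu\big\{\alpha\,\mathrm{KL}(\nu\|P)+(1-\alpha)\,\mathrm{KL}(\nu\|R)\big\}. \tag{2}$$

## 3 Problem definition

Fix an integer delay $\Delta\ge1$. At time $t$, with $u=\max(t-\Delta,0)$, a *delayed policy* chooses $a_t$, possibly at random, knowing only $y_t=(s_{0:u},a_{0:t-1})$. The *augmented state* is $x_t=(s_u,a_{u:t-1})$. The *belief* $b(\cdot|x_t)$ is the law of the state reached by applying these actions from $s_u$.

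The set $\mathcal X$ of reachable augmented states carries an MDP (Katsikopoulos and Engelbrecht, 2003), with reward $\tilde r(x,a)=\mathbb E_{s\sim b(\cdot|x)}r(s,a)$ and a kernel $\tilde p$. By the tower property,
$$\sum_{x'}\tilde p(x'|x,a)\,b(s'|x')=\sum_s b(s|x)\,p(s'|s,a). \tag{3}$$

The first criterion concerns the soft-optimal expert. The *loss* of a delayed policy is
$$\ell^\pi(x)=\mathbb E_{s\sim b(\cdot|x)}V^E(s)-V^\pi(x).$$
Its minimum $\ell^*(x)$ over delayed policies is the part due to the delay alone.

The other two criteria do not involve rewards. Fix a horizon $T$ and any Markov expert $\pi_E$. Let $P^E$ and $P^\pi$ be the laws of $(s_{0:T},a_{0:T})$ under the expert and under $\pi$. The second criterion is $D_\alpha(P^E\|P^\pi)$. The third, for a deterministic expert, is the *agreement*
$$\rho(\pi)=P^\pi\big(a_t=\pi_E(s_t)\text{ for all }t\le T\big),$$
whose maximum over delayed policies is $\rho^*$.

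On the agreement event $P^\pi\le P^E$, and $P^E$ vanishes outside it. Thus $1-\rho(\pi)$ is the total variation distance between the two laws. Equivalently, it is the largest performance gap over all trajectory returns with values in $[0,1]$.

## 4 Related works

A first line of work bounds the gap to a less delayed policy under smoothness assumptions (Liotet et al., 2022; Wu et al., 2024a). Policies based on the belief alone are known to be suboptimal in some MDPs (Liotet et al., 2021). Wu et al. (2024b) propose a variational method with the same fixed point as DIDA. To our knowledge, none of this work bounds the ratio to the loss of the best delayed policy.

A second line studies experts with privileged information. Cai et al. (2024) show that distilling such an expert can be suboptimal, and that it is efficient when the state is decodable. Song et al. (2025) bound the imitation error by a sum of decoding errors. Swamy et al. (2022) show that on-policy imitation recovers from early mistakes where behavior cloning may not. Rohatgi et al. (2025) study approximation ratios in Hellinger distance, and prove that per-step objectives incur a ratio $\Omega(T)$ for general policy classes. For the class of delayed policies, we obtain sharp ratios that do not depend on $T$.

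Finally, when $\Delta\ge T$ there is no feedback, and maximizing agreement means finding the most probable string of a hidden Markov model. This is NP-hard (Lyngsø and Pedersen, 2002). De la Higuera and Oncina (2013) solve it in time polynomial in $1/\rho^*$ by pruning improbable prefixes, an idea that we reuse. Without feedback, $\log\rho^*$ can also be approximated through Rényi entropies of integer order, which are computable by tensor powers (Breitner and Skorski, 2017). Our algorithm addresses the problem with feedback, where maximizations alternate with expectations.

Two of our bounds have classical relatives. For a single decision, the law $\rho\mapsto\rho^2$ is the familiar guarantee for guessing from the posterior (see Barnum and Knill, 2002). The proof of Theorem 1 controls an exponential moment by a bounded potential, in the spirit of Khas'minskii (1959).

## 5 Imitation Policies for Delays

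As in the analysis of Liotet et al., we consider the policies obtained with unlimited data and unrestricted function classes.

### 5.1 Averaging under the Belief

With the log-loss, DIDA learns
$$\pi_b(a|x)=\sum_s b(s|x)\,\pi_E(a|s).$$
One can sample from it by simulating the queued actions once and querying the expert.

### 5.2 Cloning the Demonstrations

Behavior cloning learns $\pi_c(a|y_t)=P^E(a_t=a\,|\,y_t)$, defined arbitrarily where $P^E(y_t)=0$. By the Markov property, it can be taken to depend on $x_t$ only. It is the outcome of DIDA's first iteration, in which only the expert acts. Unlike $\pi_b$, it treats the queued actions as evidence about the unobserved states.

### 5.3 Betting on the Current State

For a deterministic expert, only a few queues can have a substantial probability of being correct. Our algorithm plans exactly on those queues. When the queue becomes improbable, it bets on the current state and restarts from there. A bet may lose a factor $n$, but it occurs only where a much larger factor has already been lost.

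Define the matrices $M_a(s,z)=p(z|s,\pi_E(s))\,\mathbf 1[\pi_E(z)=a]$. For a word $w=w_1\cdots w_k$ of actions, let $M_w=M_{w_1}\cdots M_{w_k}$, with $M_\emptyset$ the identity. Then $\mu(s,w)=\sum_zM_w(s,z)$ is the probability that the expert plays $w$ in the $k$ states following $s$. A *node* is a triple $(t,s,w)$ with $|w|\le\Delta$ and $t+|w|\le T$.

> **Algorithm 1** Delayed Imitation with Bets
>
> **Inputs:** $p$, $\pi_E$, $T$, $\Delta$, threshold $\eta\in(0,1)$. **Output:** delayed policy $\hat\pi$.
>
> Compute $\hat W(0,s_0,\emptyset)$ recursively, storing all values. The value $\hat W(t,s,w)$ is given by the first rule that applies.
>
> 1. *Stop*, if $t+|w|=T$: $\ \mu(s,w)$.
> 2. *Bet*, if $\mu(s,w)<\eta$: $\ \max_zM_w(s,z)\,\hat W(t+|w|,z,\emptyset)$.
> 3. *Act*, if $|w|<\Delta$: $\ \max_a\hat W(t,s,wa)$.
> 4. *Observe*, otherwise: $\ \sum_zM_{w_1}(s,z)\,\hat W(t+1,z,w_2\cdots w_\Delta)$.
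>
> The policy $\hat\pi$ plays $\pi_E(s_0)$ and then walks down from the root $(0,s_0,\emptyset)$. At a bet node it moves to a maximizing child. At an act node it does the same and plays the chosen letter as $a_{t+|w|+1}$. At an observe node it moves to the child with $z=s_{t+1}$.

## 6 Theoretical analysis

### 6.1 Return

Let the expert be soft-optimal. We first express the loss of any delayed policy in terms of $\pi_b$. The relevant quantity is the Jensen gap
$$j(x,a)=\tau\Big(\log\mathbb E_{s\sim b(\cdot|x)}\pi_E(a|s)-\mathbb E_{s\sim b(\cdot|x)}\log\pi_E(a|s)\Big)\ge0 .$$

**Lemma 1 (Loss Decomposition).** *For every stationary policy $\pi$ on $\mathcal X$,*
$$\ell^\pi(x)=\sum_a\pi(a|x)\Big[\tau\log\frac{\pi(a|x)}{\pi_b(a|x)}+j(x,a)+\gamma\tilde p\ell^\pi(x,a)\Big].$$

Write $\ell^b$ for DIDA's loss, and set
$$G=\max_{x,a}j(x,a)+\max_x\ell^b(x)-\min_x\ell^b(x).$$

**Theorem 1.** *For every MDP, every delay and every $x\in\mathcal X$,*
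$$\ell^*(x)\le\ell^b(x)\le\Big(1+\frac G\tau\Big)\ell^*(x).$$

The constant involves the variation of DIDA's loss across augmented states, rather than its size. It can be computed without knowing the optimal delayed policy. The only property of the delay used in the proof is (3), so the theorem also holds in any finite partially observable MDP, with histories in place of augmented states and with suprema and infima in $G$.

We give two ways to bound $G$. The first needs no smoothness and does not depend on $\Delta$ or $n$.

**Corollary 1.** *If $r\in[0,1]$, then $\ell^b\le(1+2V_{\max}/\tau)\,\ell^*$, where $V_{\max}=(1+\tau\log|\mathcal A|)/(1-\gamma)$.*

The second shows that, in smooth problems, the avoidable loss is of fourth order in the spread of the belief. For comparison, the bound of Liotet et al. on the total unregularized loss is of first order.

**Corollary 2.** *If each $Q^E(\cdot,a)$ is $L_Q$-Lipschitz for a metric on $\mathcal S$, and each belief has support of diameter at most $\sigma$, then*
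$$\ell^b-\ell^*\le\frac{L_Q^4\,\sigma^4}{2\tau^3(1-\gamma)^2}.$$

The ratio in Theorem 1 is exact, and efficient algorithms cannot improve its exponent.

**Theorem 2.** *(i) For all $\Delta\ge1$ and $\tau,G_0>0$, there is a sequence of MDPs along which $G\to G_0$ and $\ell^b(x_0)/\ell^*(x_0)\to1+G_0/\tau$.*

*(ii) Let $C>0$ and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized controller that is given the MDP and spends polynomial time per action has loss at most $C(1+G/\tau)^{1-\varepsilon}\ell^*(x_0)$ on all instances. This holds even with two actions and $\Delta$ in unary.*

### 6.2 Distance to the Expert

We now allow any Markov expert. The upper bounds of this subsection all follow from one comparison.

**Lemma 2 (Delayed Comparison Lemma).** *For every distribution $\nu$ on trajectories and every delayed policy $\pi$,*
$$\mathrm{KL}(\nu\|P^{\pi_c})\le\mathrm{KL}(\nu\|P^E)+\mathrm{KL}(\nu\|P^\pi),$$
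$$\mathrm{KL}(\nu\|P^{\pi_b})\le\mathrm{KL}(\nu\|P^E)+\Delta\,\mathrm{KL}(\nu\|P^\pi).$$

**Theorem 3.** *Let $\alpha\in(0,1]$, and let $D_\alpha^*$ be the infimum of $D_\alpha(P^E\|P^\pi)$ over delayed policies. Then*
$$D_\alpha(P^E\|P^{\pi_b})\le\max(\Delta,1/\alpha)\,D^*_\alpha,\qquad D_\alpha(P^E\|P^{\pi_c})\le D_\alpha^*/\alpha .$$
*Both constants are optimal for every $\alpha$ and $\Delta$.*

**Theorem 4.** *For a deterministic expert,*
$$\rho(\pi_b)\ge(\rho^*)^{\Delta+1},\qquad\rho(\pi_c)\ge(\rho^*)^2 .$$
*For every $\Delta$ and every value $\rho^*\in(0,1)$, both bounds can be approached arbitrarily closely.*

For $\Delta\ge2$, DIDA's first iteration therefore has a better worst-case agreement than its limit. This is compatible with Swamy et al. (2022), because agreement gives no credit for recovering from a mistake.

Changing the imitation loss does not remove the dependence on $\Delta$. Under any delayed sampling policy, the label that DAgger attaches to $x$ has law $\pi_b(\cdot|x)$. Call a *marginal rule* any rule that computes the action distribution at $x$ from $p$, $x$ and this law. The pointwise minimizer of any loss on the labels is such a rule.

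**Proposition 1.** *For every marginal rule and every $\Delta$, there is an instance with $\rho^*=1/2$ on which the rule has agreement at most $(\rho^*)^\Delta$.*

### 6.3 Approaching the Best Imitator

In this subsection, probabilities are rational and $T$ is written in unary.

**Theorem 5.** *Algorithm 1 runs in time $\eta^{-1}$ times a fixed polynomial of the input length. With $\varepsilon=\log n/\log(1/\eta)$, it returns a delayed policy satisfying*
$$\rho(\hat\pi)\ge\hat W(0,s_0,\emptyset)\ge(\rho^*)^{1+\varepsilon},\qquad 1-\rho(\hat\pi)\le\frac{1-\rho^*}{1-\eta}.$$

The second inequality is a fully polynomial approximation scheme for the total variation distance to the expert. The first remains informative when $\rho^*$ is exponentially small, at a cost of $n^{1/\varepsilon}$ in time. Neither involves the factor $|\mathcal A|^\Delta$.

The order $1/\varepsilon$ of this exponent is optimal under Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). We use its randomized form: for some $\delta,\kappa>0$, no randomized algorithm running in time $O(2^{\kappa m})$ distinguishes satisfiable 3-CNF formulas on $m$ variables from those in which every assignment violates at least a $\delta$ fraction of the clauses.

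**Proposition 2.** *Under Gap-ETH there is $c>0$ such that, for all small enough $\varepsilon$, no algorithm computes a number in $[(\rho^*)^{1+\varepsilon},\rho^*]$ in time $O(K^{c/\varepsilon})$, where $K$ is the input length.*

## 7 Conclusion

We determined how much worse delayed imitation can be than the best delayed policy. In regularized return, DIDA is within a factor that is bounded independently of the delay. As a way of reproducing the expert, it loses a factor linear in the delay. Behavior cloning removes that dependence, and for deterministic experts Algorithm 1 brings the ratio arbitrarily close to one.

These results concern finite MDPs and exclude estimation error. We do not know whether an approximation scheme exists for stochastic experts in Rényi divergence of order $\alpha<1$.

## A General Results

### A.1 Decomposing the Loss

**Proof of Lemma 1.** Let $\bar V(x)=\mathbb E_{s\sim b(\cdot|x)}V^E(s)$. By (1), $r=\tau\log\pi_E+V^E-\gamma pV^E$. Averaging over the belief and using (3) gives
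$$\tilde r=\tau\log\pi_b-j+\bar V-\gamma\tilde p\bar V.$$
Substitute this into $V^\pi=\sum_a\pi\,[\tilde r-\tau\log\pi+\gamma\tilde pV^\pi]$ and subtract from $\bar V$. ∎

Minimizing over $\pi(\cdot|x)$ by the Gibbs variational principle shows that $\ell^*$ is the fixed point of the Bellman operator
$$\mathcal Bv(x)=-\tau\log\sum_a\pi_b(a|x)\exp\Big(-\frac{j(x,a)+\gamma\tilde pv(x,a)}\tau\Big). \tag{4}$$
This operator is monotone and is a $\gamma$-contraction in the supremum norm. Since $\mathcal B0\ge0$, we have $0\le\ell^*\le\ell^b$.

### A.2 Comparing Trajectory Laws

**Proof of Lemma 2.** We may assume that the right-hand sides are finite. Let $h_t=(s_{0:t},a_{0:t-1})$. With expectations under $\nu$, define the nonnegative quantities
$$A_t=\mathbb E\log\frac{\nu(s_t|h_{t-1},a_{t-1})}{p(s_t|s_{t-1},a_{t-1})},\qquad B_t=\mathbb E\log\frac{\nu(a_t|h_t)}{\pi_E(a_t|s_t)},$$
$$I_t=\mathbb E\log\frac{\nu(a_t|h_t)}{\nu(a_t|y_t)},\qquad C_t(\pi')=\mathbb E\log\frac{\nu(a_t|y_t)}{\pi'(a_t|y_t)},$$
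with $A_0=0$. Letters without an index denote sums over $t$. By the chain rule, for every delayed $\pi'$,
$$\mathrm{KL}(\nu\|P^E)=A+B,\qquad\mathrm{KL}(\nu\|P^{\pi'})=A+I+C(\pi'). \tag{5}$$
In particular, $A+I\le\mathrm{KL}(\nu\|P^\pi)$.

We start with $\pi_c$. Each statistic in the sequence $y_0,(y_0,a_0),y_1,\dots,(y_T,a_T)$ determines the previous one. The chain rule along this sequence bounds $\mathrm{KL}(\nu\|P^E)$ from below by a sum of nonnegative terms, which include all the $C_t(\pi_c)$. Thus $C(\pi_c)\le\mathrm{KL}(\nu\|P^E)$, and (5) gives the first inequality.

For $\pi_b$, note that $C_0(\pi_b)=B_0$. Fix $t\ge1$ and let $u=\max(t-\Delta,0)$. Given $y_t$, the distribution $\pi_b(\cdot|x_t)$ is the last marginal of
$$q(s_{u+1:t},a_t)=\pi_E(a_t|s_t)\prod_{i=u+1}^tp(s_i|s_{i-1},a_{i-1}).$$
Dividing $\nu(h_t,a_t)$ by $\nu(y_t)$ gives
$$\nu(s_{u+1:t},a_t|y_t)=\nu(a_t|h_t)\prod_{i=u+1}^t\nu(s_i|h_{i-1},a_{i-1})\prod_{i=u+1}^{t-1}\frac{\nu(a_i|h_i)}{\nu(a_i|s_{0:u},a_{0:i-1})}.$$
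Writing $H$ for conditional entropy under $\nu$, we obtain
$$\begin{aligned}
C_t(\pi_b)&\le\mathbb E\log\frac{\nu(s_{u+1:t},a_t|y_t)}{q(s_{u+1:t},a_t)}\\
&=B_t+\sum_{i=u+1}^tA_i+\sum_{i=u+1}^{t-1}\big[H(a_i|s_{0:u},a_{0:i-1})-H(a_i|h_i)\big]\\
&\le B_t+\sum_{i=u+1}^tA_i+\sum_{i=u+1}^{t-1}I_i .
\end{aligned}$$
The first line is the data processing inequality. The last holds because $(s_{0:u},a_{0:i-1})$ determines $y_i$ when $i\le t$, and $I_i=H(a_i|y_i)-H(a_i|h_i)$.

In the sum over $t$, each $A_i$ appears at most $\Delta$ times and each $I_i$ at most $\Delta-1$ times. Hence
$$\mathrm{KL}(\nu\|P^{\pi_b})=A+I+C(\pi_b)\le(A+B)+\Delta(A+I),$$
and (5) gives the second inequality. ∎

## B Bounding the Return via a Subsolution

**Proof of Theorem 1.** Dividing all rewards by $\tau$, we may take $\tau=1$. Put
$$\ell_0=\min_x\ell^b(x)\ge0,\qquad g=\ell^b-\ell_0,\qquad f=j+\gamma\tilde pg .$$
Both $g$ and $f$ take values in $[0,G]$. Lemma 1 with $\pi=\pi_b$ yields
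$$\sum_a\pi_b(a|x)f(x,a)=g(x)+(1-\gamma)\ell_0. \tag{6}$$

On $[0,G]$, let $\psi(z)=-\log\big(1-\frac z{1+G}\big)$. This function is convex, $\psi(0)=0$, $\frac1{1+G}\le\psi'\le1$, and $e^{-\psi}$ is affine. We claim that
$$v=\frac{\ell_0}{1+G}+\psi(g)$$
satisfies $\mathcal Bv\ge v$. First,
$$j+\gamma\tilde p\,\psi(g)\ge j+\psi(\gamma\tilde pg)\ge\psi(f),$$
by convexity with $\psi(0)=0$, and then by $\psi'\le1$. Therefore
$$\begin{aligned}
\mathcal Bv&\ge\frac{\gamma\ell_0}{1+G}-\log\sum_a\pi_b\,e^{-\psi(f)}\\
&=\frac{\gamma\ell_0}{1+G}+\psi\big(g+(1-\gamma)\ell_0\big)\\
&\ge\frac{\gamma\ell_0}{1+G}+\psi(g)+\frac{(1-\gamma)\ell_0}{1+G}=v .
\end{aligned}$$
The equality uses (6) and the fact that $e^{-\psi}$ is affine. The last inequality uses the lower bound on $\psi'$.

Iterating $\mathcal B$ gives $\ell^*\ge v$. Finally, $\psi(g)\ge g/(1+G)$, so $v\ge\ell^b/(1+G)$. ∎

**Proof of Corollary 1.** All state values lie in $[0,V_{\max}]$, so $0\le\ell^b\le V_{\max}$. Since $\pi_b\le1$ and $Q^E\ge0$, equation (1) gives $j\le\mathbb E_b[V^E-Q^E]\le V_{\max}$. Thus $G\le2V_{\max}$. ∎

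**Proof of Corollary 2.** The function $V^E=\tau\log\sum_ae^{Q^E(\cdot,a)/\tau}$ is also $L_Q$-Lipschitz. On the support of a belief, $\log\pi_E(a|\cdot)$ therefore lies in an interval of length $2L_Q\sigma/\tau$. Hoeffding's lemma gives $j\le J:=L_Q^2\sigma^2/(2\tau)$.

By Lemma 1, $\ell^*\le\ell^b\le J/(1-\gamma)$, and so $G\le2J/(1-\gamma)$. Substitute these bounds into $\ell^b-\ell^*\le G\ell^*/\tau$. ∎

### B.1 Lower Bounding the Ratio

**Proof of Theorem 2(i).** By scaling, take $\tau=1$. For small $\delta>0$, set $\gamma=1-\delta^2$, $\beta=\delta/G_0$ and $\lambda=\sqrt{1-e^{-2\delta}}$.

The states are $s_0$, $+1$, $-1$ and an absorbing state $\partial$. An action is a pair $(i,v)\in\{0,1\}\times\{\pm1\}$. Outside $\partial$, choosing $i=1$ leads to a uniform state in $\{\pm1\}$, and choosing $i=0$ leads to $\partial$. The expert draws $i$ and $v$ independently:

- At $s_0$ and $\partial$, it takes $i=1$ with probability $\delta$, and $v$ is uniform.
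- At $s=\pm1$, it takes $i=0$ with probability $\beta$, and $v$ has probability $(1+\lambda vs)/2$.

With $r=\log\pi_E$, equation (1) holds for $V^E=0$, so this expert is soft-optimal.

After time $0$, the belief is either uniform on $\{\pm1\}$, in which case we call $x$ *live*, or concentrated on $\partial$. We have $j=-\frac12\log(1-\lambda^2)=\delta$ at live states and $j=0$ elsewhere. Both $\ell^b$ and $\ell^*$ are constant on live states, and vanish when the belief is concentrated on $\partial$. As $\delta\to0$,
$$\ell^b(\text{live})=\frac{\delta}{1-\gamma(1-\beta)}\to G_0 .$$
Hence $G\to G_0$ and $\ell^b(x_0)=\delta\,(G_0+o(1))$.

By (4), $z=e^{-\ell^*(\text{live})}\le1$ satisfies $e^\delta z=\beta+(1-\beta)z^\gamma\ge\beta+(1-\beta)z$. Thus
$$z\ge\frac{\beta}{e^\delta-1+\beta}\to\frac1{1+G_0},$$
and
$$\ell^*(x_0)=-\log(1-\delta+\delta z^\gamma)\le\delta\Big(\frac{G_0}{1+G_0}+o(1)\Big).$$
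The ratio is at least $1+G_0-o(1)$, and Theorem 1 gives the matching upper bound. ∎

**Proof of Theorem 2(ii).** We adapt the hidden-clause reduction of Papadimitriou and Tsitsiklis (1987). Take a 3-CNF formula with $m$ variables and $k$ clauses.

The first transition selects a uniform clause. The binary actions $a_1,\dots,a_m$ assign the variables. The state records the time, the clause, and whether it has been satisfied. The only reward is $1$, paid at time $m+1$ if the clause is satisfied, after which the process is absorbed.

Set $\Delta=m$, so that the assignment is independent of the clause. Set $\gamma=1-\frac1{2(m+1)}$, so that $\gamma^{m+1}\ge\frac12$. Let $\tau\le1$ and $E_0=\tau\log2/(1-\gamma)$.

Suppose that the formula is satisfiable. Any policy that violates the selected clause with probability $\xi$ has value at most $\gamma^{m+1}(1-\xi)+E_0$. Playing a satisfying assignment, and uniform actions at all other times, has value at least $\gamma^{m+1}+E_0-\tau m$. It follows that $\ell^*(x_0)\le\tau m$, and that a policy with loss $\ell$ has $\xi\le2(\ell+\tau m)$.

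Here $G\le2V_{\max}=O(m)$, so the assumed controller has $\xi=O(m^2\tau^\varepsilon)$. An inverse-polynomial choice of $\tau$ makes $\xi\le1/(2k)$. One run of the controller then produces a satisfying assignment with probability at least $1-k\xi\ge\frac12$. Since assignments can be checked, 3-SAT is in RP. ∎

## C Bounding the Distance via the Comparison Lemma

**Proof of Theorem 3.** Let $(\pi',d)$ be either $(\pi_b,\Delta)$ or $(\pi_c,1)$, and fix a delayed policy $\pi$. For $\alpha=1$, apply Lemma 2 with $\nu=P^E$. For $\alpha<1$, let $\nu$ attain the minimum in (2) for the pair $(P^E,P^\pi)$. By (2) and Lemma 2,
$$\begin{aligned}
(1-\alpha)D_\alpha(P^E\|P^{\pi'})&\le\mathrm{KL}(\nu\|P^E)+(1-\alpha)\,d\,\mathrm{KL}(\nu\|P^\pi)\\
&\le\max(1/\alpha,d)\,(1-\alpha)D_\alpha(P^E\|P^\pi).
\end{aligned}$$

For the lower bounds we use a *secret MDP*. The first transition leads to an absorbing state $\theta$, with a law $q$ that does not depend on the action. The expert plays a fixed action at $s_0$. If $T\le\Delta$, a delayed policy never sees $\theta$.

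Take $T=\Delta$, let $\theta$ be a fair bit, and let the expert play $\theta$. DIDA plays $\Delta$ independent fair bits, so its divergence is $\Delta\log2$. Repeating a single fair bit has divergence $\log2$. Thus DIDA's constant is at least $\Delta$.

Now take $\alpha<1$, $T=1$ and $\theta$ uniform on $\{1,\dots,N\}$. Let the expert play $0$ or $\theta$, each with probability $\frac12$. The sum $\sum(P^E)^\alpha(P^\pi)^{1-\alpha}$ equals $\frac12(1+N^{\alpha-1})$ for $\pi=\pi_b=\pi_c$, and $2^{-\alpha}$ for the policy that plays $0$. As $N\to\infty$, the ratio of the divergences tends to $1/\alpha$. For $\alpha=1$, the lower bound $1$ is trivial. ∎

**Proof of Theorem 4.** Let $\pi$ attain $\rho^*$, and let $\nu$ be $P^\pi$ conditioned on agreement. Then $\mathrm{KL}(\nu\|P^\pi)=-\log\rho^*$. Since $P^\pi\le P^E$ on that event, $\mathrm{KL}(\nu\|P^E)\le-\log\rho^*$. By data processing, $\mathrm{KL}(\nu\|P^{\pi'})\ge-\log\rho(\pi')$ for every $\pi'$. Lemma 2 now gives both inequalities.

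For sharpness, take the secret MDP with $T=\Delta$ and an expert that plays $\theta$. Then
$$\rho^*=\max_\theta q_\theta,\qquad\rho(\pi_b)=\sum_\theta q_\theta^{\Delta+1},\qquad\rho(\pi_c)=\sum_\theta q_\theta^2,$$
because DIDA draws its $\Delta$ guesses independently from $q$, while $\pi_c$ draws one and repeats it. Give one state the prescribed mass $\rho^*$, spread the rest evenly over $N$ states, and let $N\to\infty$. ∎

**Proof of Proposition 1.** Take $T=\Delta$ and the uncontrolled chain $s_0\to(\theta,1)\to\dots\to(\theta,\Delta)$, where $\theta$ is a fair bit. For $c\in\{0,1\}^\Delta$, let the expert play $0$ at $s_0$ and $\theta\oplus c_t$ at $(\theta,t)$. Then $\rho^*=\frac12$.

For $1\le t\le\Delta$, the law $\pi_b(\cdot|x_t)$ is uniform whatever $c$ is. Hence the law $\lambda$ of $a_{1:\Delta}$ under a marginal rule depends on neither $c$ nor $\theta$. The rule's agreement is at most $\frac12(\lambda(c)+\lambda(\bar c))$, where $\bar c$ is the bitwise complement. The average of this quantity over $c$ is $2^{-\Delta}$. ∎

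## D Bounding the Agreement of Algorithm 1

**Proof of Theorem 5.** *Running time.* A bet node has $w\ne\emptyset$, since $\mu(s,\emptyset)=1$. Hence every recursive call increases $(t,|w|)$ lexicographically, and the recursion terminates.

Call a node *heavy* if $\mu(s,w)\ge\eta$. Since $\sum_{|w|=k}\mu(s,w)=1$ for all $s$ and $k$, there are at most $(T+1)^2n/\eta$ heavy nodes. The root and all children of bet nodes are heavy, as are all act and observe nodes. Every visited node is therefore heavy or a child of a heavy node.

Each node has at most $n+|\mathcal A|$ children. If $D$ is a common denominator of the transition probabilities, all values are integer multiples of $D^{-T}$ in $[0,1]$. This gives the claimed time.

*Admissibility.* When the walk is at $(t,s,w)$, the actions up to time $t+|w|$ have been chosen. At an observe node, the next action is thus $a_{t+\Delta+1}$, which is allowed to depend on $s_{t+1}$. No other node reads a state, so $\hat\pi$ is a delayed policy.

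*Reduction to prediction.* Let $(\xi_i)$ be the Markov chain with kernel $p(\cdot|s,\pi_E(s))$, and call $\pi_E(\xi_i)$ its $i$-th *label*. Until a policy first disagrees with the expert, its states follow this chain. Its agreement is therefore the probability that it guesses all labels when it is fed the delayed states of $\xi$. Fixing the random seed shows that deterministic guesses suffice.

Start the chain at $\xi_t=s$ and the walk at $(t,s,w)$. By backward induction, the probability that $w$ and all later guesses are correct is at least $\hat W(t,s,w)$. For stop and act nodes this is immediate. At an observe node, condition on $\xi_{t+1}$. At a bet node, restrict to the event that $\xi_{t+|w|}$ is the chosen $z$, and apply the Markov property: from then on, the walk reads only later states. In particular, $\rho(\hat\pi)\ge\hat W(0,s_0,\emptyset)$.

*The optimal values.* Let $W(t,s,w)$ be the largest probability, given $\xi_t=s$, of guessing all labels at times $t+1,\dots,T$ under two constraints. The first $|w|$ guesses are $w$, and each later guess, for time $i$, is a function of $\xi_{t+1},\dots,\xi_{i-\Delta}$. Then $\rho^*=W(0,s_0,\emptyset)$.

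The function $W$ satisfies the stop rule by definition. It satisfies the act rule because, when $|w|<\Delta$, the next guess uses no observation. It satisfies the observe rule because, when $|w|=\Delta$, all remaining guesses may use $\xi_{t+1}$. At every node, conditioning on $\xi_{t+1},\dots,\xi_{t+|w|}$ gives
$$W(t,s,w)\le\sum_zM_w(s,z)\,W_z\le\mu(s,w),\qquad W_z:=W(t+|w|,z,\emptyset). \tag{7}$$

*Comparison.* On $[0,1]$, define
$$\phi(v)=\max\Big\{v^{1+\varepsilon},\ \frac{v-\eta}{1-\eta}\Big\}.$$
This function is convex and increasing, with $\phi(0)=0$ and $\phi(v)\le v$. We prove $\hat W\ge\phi(W)$ by backward induction.

At stop nodes, $\hat W=W$. At act nodes, the claim follows from monotonicity. At observe nodes, it follows from Jensen's inequality, since the weights sum to at most one and $\phi(0)=0$.

At a bet node, write $\mu=\mu(s,w)<\eta$. By (7), $W<\eta$, so $\phi(W)=W^{1+\varepsilon}$. The case $\mu=0$ is trivial. Otherwise,
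$$\hat W\ge\frac1n\sum_zM_w(s,z)\,W_z^{1+\varepsilon}\ge\frac1{n\mu^\varepsilon}\Big(\sum_zM_w(s,z)\,W_z\Big)^{1+\varepsilon}\ge W^{1+\varepsilon}.$$
The first step bounds a maximum by an average and uses the induction hypothesis. The second is Jensen's inequality for the weights $M_w(s,z)/\mu$. The third uses (7) and $n\mu^\varepsilon\le n\eta^\varepsilon=1$.

At the root, $\rho(\hat\pi)\ge\hat W\ge\phi(\rho^*)$, which contains both claims. ∎

### D.1 Lower Bounding the Running Time

**Proof of Proposition 2.** Given a formula on $m$ variables, draw $N=\lceil e^{2\varepsilon m}\rceil$ independent groups, each made of $k=\lceil2\varepsilon m/\delta\rceil$ independent uniform clauses.

Suppose that every assignment violates at least a $\delta$ fraction of the clauses. A fixed assignment then satisfies a given group with probability at most $e^{-\delta k}\le2/N$. The probability that some assignment satisfies $m$ groups is at most
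$$2^m\binom Nm\Big(\frac2N\Big)^m\le\frac{4^m}{m!}=o(1).$$

Build an uncontrolled chain that selects a uniform group $i\in\{1,\dots,N\}$ and emits $m$ fair bits as labels. Its state records the time, $i$, the last bit, and which clauses of the group the bits have satisfied. The label at time $m+1$ is $0$ if the whole group is satisfied, and $i$ otherwise. Set $T=\Delta=m+1$, so that $\rho^*$ is the largest probability of a label sequence.

If the formula is satisfiable, then $\rho^*=2^{-m}$. In the other case, with probability $1-o(1)$ and for large $m$,
$$\rho^*\le2^{-m}\,m/N<2^{-(1+\varepsilon)m}.$$
Any number in $[(\rho^*)^{1+\varepsilon},\rho^*]$ therefore distinguishes the two cases.

The instance has $O(mN2^k)$ states and $N+1$ actions. For large $m$, its length and its construction time are at most $2^{c_1\varepsilon m}$, where $c_1$ depends only on $\delta$. With $c=\kappa/c_1$ and $\varepsilon\le c$, the assumed algorithm would decide the gap problem in time $O(2^{\kappa m})$, contradicting Gap-ETH. ∎
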